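\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sparsifying Attractive Ising Models at All Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dense graphical models are costly to store and to run inference on, so one would like to replace them by sparse models that make the same predictions. Bresler and Nagaraj showed that this is possible for the Curie--Weiss model, on average over its low-order moments. We show that it is possible for every ferromagnetic Ising model, up to a small change of temperature. Given any weighted graph on $n$ vertices, we find in nearly linear time a reweighted subgraph with $O(kn\log n/(\eps\delta))$ edges. It preserves every moment of order at most $k$ at all temperatures simultaneously, up to an additive error $\delta$ and a factor $e^{\pm\eps}$ in the temperature. Spectral sparsifiers need not have this property. For external fields of arbitrary signs, we show that $O(n\log n/\eps^2)$ edges suffice to sandwich an entire sample of the sparse model between samples of the dense model with slightly shifted fields. Among sparsifiers that do not see the field, the second bound is optimal, and so is the first when $k$ is constant and $\delta=\eps$.
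\end{abstract}

\section{Introduction}

Graphical models describe a high-dimensional distribution through a graph of interactions, and the number of edges governs the cost of using them. The memory for the parameters, a sweep of the Gibbs sampler and a round of message passing all scale with it. Dense attractive models nevertheless arise naturally, for example as fully connected random fields in image segmentation \cite{KK}. In graph algorithms the standard remedy for density is sparsification. Every graph has a reweighted subgraph of nearly linear size with approximately the same cuts \cite{BK}, and even the same Laplacian quadratic form \cite{ST,SS,BSS}.

We ask for an analogous theorem for Ising models. Let $G=(V,E,J)$ be a simple graph with $n\ge2$ vertices, $m$ edges and weights $J_e>0$. For an inverse temperature $\beta\ge0$ and an external field $h\in\mathbb R^V$, the \emph{ferromagnetic}, or \emph{attractive}, Ising model is the distribution
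\begin{equation}\label{eq:ising}
\mu_{G,\beta,h}(\sigma)\propto\exp\Big(\beta\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_{v\in V}h_v\sigma_v\Big),\qquad\sigma\in\{-1,1\}^V.
\end{equation}
Predictions that involve at most $k$ variables depend on the model only through its moments of order at most $k$ \cite{BKa}, so these are what a sparsifier should preserve. A cut sparsifier approximates the energy of every configuration to within a factor $1\pm\eps$. Energies are typically of order $n$, however, so this allows probabilities to change by a factor $e^{\Theta(\eps n)}$.

Bresler and Nagaraj \cite{BN} initiated the study of this question and answered it for the complete graph with equal weights, the Curie--Weiss model. They proved that $d$-regular approximate Ramanujan graphs reproduce its $k$th moments with average error $kC(\beta)/\sqrt d$. This leaves two problems. Can a general ferromagnet be sparsified at low and critical temperatures, where its phases are not known? And is spectral approximation the property that makes sparsification work?

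We answer the first question positively, allowing a small change of temperature, and the second negatively. Our sparsifier keeps each edge with a probability governed by its chance of belonging to a random \emph{minimum} spanning tree, whereas spectral sparsification uses the weighted uniform spanning tree. One graph then serves all temperatures and all moments of order at most $k$, with no assumption on the weights or the degrees. A second theorem covers fields of arbitrary signs, and hence all attractive binary pairwise models. We also prove matching lower bounds.

\vspace{0.1in}
\noindent{\bf Related work.}
Bresler and Nagaraj \cite{BN} and Reinert and Ross \cite{RR} compare two spin systems by Stein's method when the Gibbs sampler of one of them is contractive. The low-temperature analysis in \cite{BN} is specific to the Curie--Weiss model. Feng, Guo and Zhang \cite{FGZ} recently sparsified zero-field models with a fixed edge interaction by contracting their highly connected parts. Like them, we use a comparison with independent percolation to recognize edges that are effectively rigid. Contraction does not help when the interactions are individually weak, as in the Curie--Weiss model, and such edges are the main difficulty here. Jain, Koehler and Mossel \cite{JKM} approximate the total magnetization of dense models up to a small change of field, which is the kind of tolerance used in our second theorem.

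The sampling probabilities in that theorem are essentially those of Spielman and Teng \cite{ST}, and its proof is a version of Holley's criterion \cite{Holley} with an exceptional set. A martingale that is stopped when the sampled graph ceases to be well connected was used for spectral sparsification by Kyng, Pachocki, Peng and Sachdeva \cite{KPPS}. We use the same device.

\section{Preliminaries}

We write $D_v=\sum_uJ_{uv}$ for the weighted degree in $G$, and $D=(D_v)_{v\in V}$. For $A\subseteq V$ we put $\sigma_A=\prod_{v\in A}\sigma_v$ and let $M_G(A,\beta)$ be the expectation of $\sigma_A$ under $\mu_{G,\beta,h}$. The field will be clear from the context.

\subsection{Random-Cluster Model}\label{sec:rc}

Let $q\ge1$, and give each edge $e$ of a finite graph a \emph{rate} $w_e\ge0$. The random-cluster model chooses a set $\omega$ of open edges with probability proportional to
\[
q^{\,\#\text{clusters of }\omega}\prod_{e\in\omega}(e^{w_e}-1).
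\]
For $q=1$ this is \emph{percolation}, in which edges are open independently with probabilities $1-e^{-w_e}$. An \emph{observable} is a function of the partition into clusters that takes values in $[0,1]$ and does not decrease when clusters merge. We use three standard facts; see \cite{ES} and \cite[Chapters 1 and 3]{Grimmett}.

\begin{itemize}
\item[(R1)] The expectation of an observable is nondecreasing in each rate.
\item[(R2)] The model stochastically dominates independent edges with odds $(e^{w_e}-1)/q$. Since $(e^w-1)/q\ge e^{w/q}-1$, it dominates percolation with rates $w/q$.
\item[(R3)] Let $h\ge0$. Add a ghost vertex joined to each $v$ by an edge of rate $2h_v$, give $e\in E$ the rate $2\beta J_e$, and take $q=2$. Then $M_G(A,\beta)$ is the probability that every cluster not containing the ghost has an even number of vertices of $A$. The indicator of this event is an observable.
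\end{itemize}

\subsection{Correlation Inequalities and Coupling}

For Theorem~\ref{thm:fields} we need two results about functions on the subsets of $V$. An \emph{up-set} is a family of subsets that is closed under taking supersets.

\begin{itemize}
\item[(C1)] (Four functions theorem \cite{AD}.) If nonnegative functions satisfy $f_1(X)f_2(Y)\le f_3(X\cup Y)f_4(X\cap Y)$ for all $X,Y$, then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.
\item[(C2)] (Strassen's theorem \cite{Strassen}.) If two distributions satisfy $\mu(\mathcal U)\le\nu(\mathcal U)+\eta$ for every up-set $\mathcal U$, then there is a coupling of $X\sim\mu$ and $Y\sim\nu$ with $\Pr(X\subseteq Y)\ge1-\eta$.
\end{itemize}

The next three facts are needed only for Corollary~\ref{cor:noshift} and the lower bounds.

\begin{itemize}
\item[(C3)] $\beta\,\partial_\beta M_G(A,\beta)\le\beta\sum_{u\in A}\sum_{a\in V}D_a\Cov(\sigma_u,\sigma_a)$.
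\item[(C4)] (GHS inequality \cite{GHS}.) For $h\ge0$, $\Cov(\sigma_u,\sigma_a)$ is nonincreasing in each $h_v$. Also, $S\mapsto\E[\sigma_u\mid\sigma_v=1\text{ for all }v\in S]$ is monotone and submodular \cite{BKM}.
\item[(C5)] (Griffiths \cite{Griffiths}.) For $h=0$ and $u\ne v$, $\E[\sigma_u\sigma_v]\le\beta\sum_aJ_{ua}\E[\sigma_a\sigma_v]$. Taking $v$ to be the ghost gives $\E\sigma_u\le\beta\sum_aJ_{ua}\E\sigma_a$ whenever $h\ge0$ and $h_u=0$.
\end{itemize}

Fact (C3) follows from an argument of Newman \cite{Newman}. Put $P=\sum_{u\in A}\sigma_u$ and $P'=\sigma_a+\sigma_b$. The functions $P\pm\sigma_A$ and $P'\mp\sigma_a\sigma_b$ are increasing, so the FKG inequality gives $\Cov(P\pm\sigma_A,P'\mp\sigma_a\sigma_b)\ge0$. Adding the two inequalities gives $\Cov(\sigma_A,\sigma_a\sigma_b)\le\Cov(P,P')$. Now multiply by $\beta J_{ab}$ and sum over the edges.

\section{Main Results}

A \emph{reweighted subgraph} $H$ of $G$ is given by weights $J^H_e\ge0$ for $e\in E$, and its edges are those of positive weight. Both of our algorithms see the weighted graph and the accuracy parameters, but neither $\beta$ nor $h$. Running times count arithmetic operations.

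\subsection{Sparsification under Nonnegative Fields}

\begin{theorem}\label{thm:moments}
There is a randomized algorithm that, given $G$, an integer $k\ge1$ and $\eps,\delta\in(0,1]$, runs in time $O(n+m\log^2n)$ and returns a reweighted subgraph $H$ with
\[
O\Big(\frac{kn\log n}{\eps\delta}\Big)
\]
edges and the following property. For every field $h\ge0$, with probability at least $1-1/n$,
\begin{equation}\label{eq:sandwich}
M_G(A,e^{-\eps}\beta)-\delta\ \le\ M_H(A,\beta)\ \le\ M_G(A,e^{\eps}\beta)+\delta
\end{equation}
holds simultaneously for all $\beta\ge0$ and all $A\subseteq V$ with $|A|\le k$.
\end{theorem}

We prove Theorem~\ref{thm:moments} in Section~\ref{sec:pfmoments}. The form of \eqref{eq:sandwich} matches what spectral sparsification gives for a Gaussian field with precision matrix $\beta L_G$. There, the covariance of the sparse model lies between the covariances of the dense model at $e^{\pm\eps}\beta$. The change of temperature matters only where a moment of $G$ itself changes abruptly, as the next statement makes precise.

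\begin{corollary}\label{cor:noshift}
Suppose that \eqref{eq:sandwich} holds for $A$ and all $\beta$. Put $\Delta(\beta)=|M_H(A,\beta)-M_G(A,\beta)|$.
\begin{itemize}
\item[(a)] We have $\int_0^\infty(\Delta(\beta)-\delta)_+\,\frac{d\beta}{\beta}\le2\eps$. In particular, the set of values of $\log\beta\in\mathbb R$ with $\Delta(\beta)>2\delta$ has measure at most $2\eps/\delta$.
\item[(b)] If $h_v\ge h_0>0$ and $\beta D_v\le B$ for all $v$, then $\Delta(\beta)\le\delta+3\eps|A|B/h_0$.
\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:rest}. For the Curie--Weiss model, each moment converges as $n\to\infty$ to a continuous monotone function of $\beta$. For fixed $k$, Theorem~\ref{thm:moments} therefore gives any desired constant accuracy with $O(n\log n)$ edges, for every moment and uniformly over all temperatures, including the critical one.

\subsection{Sparsification under Arbitrary Fields}

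When the field has both signs, moments are not monotone in $\beta$, and we measure the error by a shift of the field. In this sense the whole configuration can be controlled.

\begin{theorem}\label{thm:fields}
There is a randomized algorithm that, given $G$ and $\eps\in(0,1]$, runs in time $O(n+m)$ and returns a reweighted subgraph $H$ with $O(n\log n/\eps^2)$ edges and the following property. For every $\beta\ge0$ and $h\in\mathbb R^V$, with probability at least $1-1/n$ there is a coupling of
\[
\sigma^-\sim\mu_{G,\beta,h-\eps\beta D},\qquad\sigma\sim\mu_{H,\beta,h},\qquad\sigma^+\sim\mu_{G,\beta,h+\eps\beta D}
\]
such that $\Pr(\sigma^-_v\le\sigma_v\le\sigma^+_v\text{ for all }v)\ge1-1/n$.
\end{theorem}

The proof is in Section~\ref{sec:pffields}. The shift at a vertex is an $\eps$ fraction of the largest field that its neighbors can exert on it. Since $H$ does not depend on $h$, it can be computed once and reused when the unary potentials or the evidence change, provided that they are chosen independently of $H$.

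\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for all large $n$ and all $n^{-1/5}\le\eps\le c$, some graph $G$ on $n$ vertices has the following property. Let $H$ be any random reweighted subgraph with at most $cn\log n/\eps^2$ edges.
\begin{itemize}
\item[(a)] For some $h\ge0$, the conclusion of Theorem~\ref{thm:moments} with $k=1$ and $\delta=\eps$ holds with probability less than $3/4$.
\item[(b)] For some $\beta$ and $h$, the coupling of Theorem~\ref{thm:fields} exists with probability less than $3/4$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:pflower}. Thus the factor $\log n$ is necessary, in contrast to spectral sparsification \cite{BSS}. Part (b) also shows that a sparsifier of nearly linear size cannot avoid the shift in Theorem~\ref{thm:fields}. We do not know whether the change of temperature in Theorem~\ref{thm:moments} can be avoided.

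Finally, spectral approximation does not imply \eqref{eq:sandwich}, even if the temperature may change by a polynomial factor.

\begin{proposition}\label{prop:spectral}
There are graphs $H\subseteq G$ on $n$ vertices, whose Laplacians satisfy $L_H\preceq L_G\preceq(1+O(n^{-1/3}))L_H$, and vertices $u,v$ such that, for $h=0$ and uniformly over $n^{1/24}\le\beta\le n^{1/12}$,
\[
M_G(\{u,v\},\beta)=1-o(1),\qquad M_H(\{u,v\},\beta)=o(1).
\]
Independent sampling by effective resistances, with any polylogarithmic oversampling factor of at least $2$, returns this $H$ with probability $1-o(1)$.
\end{proposition}

The proof is in Appendix~\ref{app:rest}.

\section{Proofs of Theorems}

\subsection{Notation}

To \emph{sample $G$ with probabilities} $r_e\in(0,1]$ is to set, independently for each edge, $J^H_e=J_e/r_e$ with probability $r_e$ and $J^H_e=0$ otherwise. In both algorithms we have an upper bound $K$ on $\sum_er_e$ that is at least a large multiple of $n$. We return the empty graph if more than $2K$ edges are kept, which has probability at most $e^{-K/3}$ by the Chernoff bound.

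For a vector $g\in\mathbb R^V$ we write $g(T)=\sum_{v\in T}g_v$. We put $J(T,Y)=\sum_{u\in T}\sum_{v\in Y}J_{uv}$ and $\cut_G(T)=J(T,V\setminus T)$, and we define $J^H(T,Y)$ and $\cut_H(T)$ in the same way. Isolated vertices play no role and are ignored.

\subsection{Proof of Theorem~\ref{thm:moments}}\label{sec:pfmoments}

We pass from $G$ to $H$ one edge at a time. Near a phase transition the total influence of the edges on a moment may be very large, so we do not try to bound the variance of this process. Instead we use the fact that all influences are nonnegative. Changing an edge by a factor $e^{\eps}$ then produces a drift of known sign, and this drift outweighs the variance caused by sampling the same edge. The argument requires that the sampled weight be small, unless the endpoints of the edge are very likely to be connected anyway. The sampling probabilities are chosen to ensure this at every temperature.

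Give each edge $e$ an independent exponential clock of rate $J_e$. For $e=uv$, let $T_e$ be the first time at which $u$ and $v$ are connected by edges whose clocks have rung. Thus $\Pr(T_e>t)$ is the probability that $u$ and $v$ are disconnected in percolation with rates $tJ$.

\begin{lemma}\label{lem:scores}
In time $O(n+m\log^2n)$ one can compute numbers $\tau_e>0$ that, with probability at least $1-n^{-3}$, satisfy
\begin{equation}\label{eq:tau}
\Pr(T_e>\tau_e)\le\frac14\quad\text{for all }e\in E,\qquad\qquad\sum_{e\in E}J_e\tau_e\le16n.
\end{equation}
\end{lemma}

The next lemma describes a single step.

\begin{lemma}\label{lem:step}
Fix $q\ge1$, an observable, an edge $e=uv$ and the rates of all other edges. Let $F(x)$ be the expectation of the observable when $e$ has rate $x$. Let $\pi$ be the probability that $u$ and $v$ are disconnected when $e$ has rate $0$. Let $X$ equal $b\ge0$ with probability $r$ and $0$ otherwise. Then, for all $\lambda>0$, $\eps\in(0,1]$ and $s\in\{-1,+1\}$,
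\[
\E\exp\Big(s\lambda\big(F(X)-F(e^{s\eps}rb)\big)\Big)\le
\begin{cases}
1&\text{if }(4+\lambda\pi)\,b\le\eps,\\
e^{\lambda\pi}&\text{always.}
\end{cases}
\]
\end{lemma}

Fix $Q\ge1$. A \emph{test} consists of a parameter $q\in[1,Q]$, a number $t\ge0$, rates for the ghost edges, and an observable. For weights $J'$ on $E$, its value $\Phi(J')$ is the expectation of the observable when the edges of $E$ have rates $tJ'$.

\begin{lemma}\label{lem:tests}
Assume \eqref{eq:tau}. Let $\lambda\ge1$, $\eps\in(0,1]$, $\eta\in(0,1/4]$ and
\[
d\ge\frac{24\,Q\,\big(\lambda+\log(2\lambda m)\big)}{\eps}.
\]
Sample $G$ with probabilities $r_e=\min\{1,dJ_e\tau_e\}$. Then, with probability at least $1-(2N+m)e^{1-\lambda\eta}$, any $N$ tests fixed in advance all satisfy
\[
\Phi(e^{-\eps}J)-\eta\le\Phi(J^H)\le\Phi(e^{\eps}J)+\eta.
\]
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:moments}. We now deduce the theorem.

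We may assume that $k\le n$ and $\delta\ge1/n$, since otherwise $H=G$ is small enough. Put $Q=2$, $\eta=\delta/4$ and $\lambda=Ck\log n/\delta$ for a large absolute constant $C$. Take the smallest $d$ allowed by Lemma~\ref{lem:tests}, so that $d=O(k\log n/(\eps\delta))$. The algorithm computes the $\tau_e$ and samples $G$ as in that lemma. By \eqref{eq:tau} we have $\sum_er_e\le16dn$, which gives the bound on the number of edges.

It remains to reduce all temperatures to a small number of tests. Fix $h\ge0$ and $A$, and let $g(\beta)=M_G(A,\beta)$. By (R1) and (R3), $g$ is continuous and nondecreasing with values in $[0,1]$, and so is $M_H(A,\cdot)$. For each integer $0\le j\le1/\eta$ for which $g$ takes some value at least $j\eta$, let $\beta_j$ be the least $\beta\ge0$ with $g(\beta)\ge j\eta$.

We use the tests given by (R3) at the inverse temperatures $e^{\eps}\beta_j$ and $e^{-\eps}\beta_j$. Over all $A$ there are $N\le2(n+1)^k(1+1/\eta)$ of them. For large $C$, all failure events together have probability at most $1/n$. Outside them, for all $A$ and $j$,
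\begin{equation}\label{eq:grid}
M_H(A,e^{\eps}\beta_j)\ge g(\beta_j)-\eta,\qquad M_H(A,e^{-\eps}\beta_j)\le g(\beta_j)+\eta.
\end{equation}

Let $\beta\ge0$. For the lower bound take $j=\lfloor g(e^{-\eps}\beta)/\eta\rfloor$. Then $\beta_j\le e^{-\eps}\beta$, so
\[
M_H(A,\beta)\ge M_H(A,e^{\eps}\beta_j)\ge j\eta-\eta\ge g(e^{-\eps}\beta)-2\eta.
\]
For the upper bound take $j=\lfloor g(e^{\eps}\beta)/\eta\rfloor+1$. If $\beta_j$ is defined, then $\beta_j>e^{\eps}\beta$, and $g(\beta_j)=j\eta$ by continuity. Hence
\[
M_H(A,\beta)\le M_H(A,e^{-\eps}\beta_j)\le j\eta+\eta\le g(e^{\eps}\beta)+2\eta.
\]
If $\beta_j$ is not defined, then $\sup g\le j\eta$. Since $J^H$ is bounded by a multiple of $J$, (R1) gives $M_H(A,\beta)\le\sup g\le g(e^{\eps}\beta)+\eta$. This proves Theorem~\ref{thm:moments}.\qed

\paragraph{Two variants.}
In the zero-field $q$-state Potts model, the probability that $A$ is monochromatic is the expectation of $q^{1-\#\{\text{clusters meeting }A\}}$, which is an observable. The same proof with $Q=q$ gives \eqref{eq:sandwich} for these probabilities, with $O(qkn\log n/(\eps\delta))$ edges.

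For average error at a single temperature, the setting of \cite{BN}, linear size suffices whenever $\beta\sum_eJ_e=O(n)$. Sample with $r_e=\min\{1,2d\beta J_e\}$, where $d>4/\eps$. Lemma~\ref{lem:step} applies to each edge with $r_e<1$ in turn, with $b=1/d$ and $\lambda=\eps d-4$. By Markov's inequality, \eqref{eq:sandwich} then fails for any given $A$, of any size, with probability at most $2e^{-(\eps d-4)\delta}$.

\subsection{Proof of Theorem~\ref{thm:fields}}\label{sec:pffields}

Holley's criterion for stochastic domination cannot hold for all pairs of configurations, because a configuration may treat the few neighbors of a vertex in $H$ differently from its other neighbors in $G$. A sample of the dense model, however, is independent of $H$ and is unlikely to do so. The four functions theorem lets us discard the exceptional configurations on that side alone.

\begin{lemma}\label{lem:cuts}
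Let $\eta\in(0,1]$, and sample $G$ with $r_{uv}=\min\{1,dJ_{uv}(1/D_u+1/D_v)\}$. For any fixed $Y\subseteq V$, each of the following holds with probability at least $1-2ne^{-\eta^2d/5}$:
\begin{align}
|\cut_H(T)-\cut_G(T)|&\le\eta D(T)&&\text{for all }T\subseteq V,\label{eq:cut}\\
|J^H(\{v\},Y)-J(\{v\},Y)|&\le\eta D_v&&\text{for all }v\in V.\label{eq:good}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:cuts}. Take $\eta=\eps/3$, and take $d=O(\log n/\eps^2)$ large enough that $2ne^{-\eta^2d/5}\le n^{-5}$. We have $\sum_er_e\le dn$, which gives the bound on the number of edges.

Identify a configuration with its set $S$ of $+1$ spins, and write $\mu=\mu_{H,\beta,h}$ and $\nu=\mu_{G,\beta,h+\eps\beta D}$. Then
\[
\mu(S)\propto e^{2h(S)-2\beta\cut_H(S)},\qquad\nu(S)\propto e^{2h(S)+2\eps\beta D(S)-2\beta\cut_G(S)}.
\]
Call $Y$ \emph{good} if it satisfies \eqref{eq:good}. Since $\nu$ does not depend on $H$, the expectation of $\nu(\text{not good})$ is at most $n^{-5}$. Hence, except with probability $n^{-5}+2n^{-4}$, both \eqref{eq:cut} and $\nu(\text{good})\ge1-1/(2n)$ hold. Fix such an $H$.

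Let $X$ be arbitrary, let $Y$ be good, and put $T=X\setminus Y$. For disjoint sets we have $\cut(S\cup T)-\cut(S)=\cut(T)-2J(T,S)$. Therefore
\begin{align*}
\frac12\log\frac{\mu(X)}{\mu(X\cap Y)}
&=h(T)-\beta\cut_H(T)+2\beta J^H(T,X\cap Y)\\
&\le h(T)-\beta\cut_H(T)+2\beta J^H(T,Y)\\
&\le h(T)-\beta\cut_G(T)+2\beta J(T,Y)+3\eta\beta D(T)
=\frac12\log\frac{\nu(X\cup Y)}{\nu(Y)}.
\end{align*}
The second inequality uses \eqref{eq:cut}, together with \eqref{eq:good} summed over $v\in T$. Thus $\mu(X)\nu(Y)\le\nu(X\cup Y)\mu(X\cap Y)$ whenever $Y$ is good.

Let $\mathcal U$ be an up-set, and apply (C1) with
\[
f_1=\mu\mathbf 1_{\mathcal U},\qquad f_2=\nu\mathbf 1_{\text{good}},\qquad f_3=\nu\mathbf 1_{\mathcal U},\qquad f_4=\mu.
\]
We obtain $\mu(\mathcal U)\,\nu(\text{good})\le\nu(\mathcal U)$, and hence $\mu(\mathcal U)\le\nu(\mathcal U)+1/(2n)$. By (C2), $\sigma$ and $\sigma^+$ can be coupled so that $\sigma\le\sigma^+$ with probability at least $1-1/(2n)$.

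Applying the same argument to the field $-h$ and flipping all spins gives a coupling with $\sigma^-\le\sigma$. Gluing the two couplings along $\sigma$ proves Theorem~\ref{thm:fields}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}

Let $\ell$ be the least even integer with $\ell\ge4\log n/\eps^2$, and let $N=\lfloor n/(2\ell)\rfloor$. The graph $G$ consists of $N$ disjoint copies of $K_{\ell,\ell}$ with all weights $1/\ell$, together with isolated vertices. We call these copies \emph{blocks}, and write $R$ for the union of their right sides. For large $n$ we have $N\ell\ge n/4$ and $N\eps^2\ge n^{1/6}$.

If $H$ has at most $cn\log n/\eps^2$ edges, then at least $N/2$ blocks contain a left vertex with at most
\[
d_0=8c\log n/\eps^2
\]
neighbors in $H$. Call these blocks \emph{thin}. In both parts we assume that the guarantee always holds with probability at least $3/4$, and we obtain a contradiction by choosing the field at random.

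\paragraph{Proof of (a).}
Take $\beta=1/5$. For $S\subseteq R$ and a left vertex $u$, let $f_u(S)$ be the mean of $\sigma_u$ in $H$ when $S$ is pinned to $+1$ and the field is zero elsewhere. A large finite field on $S$ imitates the pinning to any accuracy, uniformly over ferromagnetic weights.

In $G$, the corresponding mean depends only on the number $j$ of pinned vertices in the block of $u$. Call it $a(j)$, and put $a=a(\ell/2)$. We need three estimates.
\begin{itemize}
\item By (C5), $a\le\beta(1+\beta a)/2$, so $a\le0.11$.
\item By (C4), $a(j)$ is concave and nondecreasing with values in $[0,1]$. Hence $|a(j)-a|\le3\eps$ when $|j-\ell/2|\le\eps\ell$.
\item At any inverse temperature $\beta'\le1/2$, (C4) and (C5) give $\sum_v\Cov(\sigma_u,\sigma_v)\le1/(1-\beta')$. By (C3), replacing $\beta$ with $e^{\pm\eps}\beta$ changes $a(j)$ by at most $\eps$.
\end{itemize}

Let $S$ be a uniformly random subset of $R$. By Hoeffding's inequality, $|j-\ell/2|\le\eps\ell$ in all blocks with probability $1-o(1)$. Apply the guarantee to the pinned sets $S$ and $R$. With probability at least $1/2-o(1)$ over $H$ and $S$, every left vertex $u$ satisfies
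\begin{equation}\label{eq:lb}
|f_u(S)-a|\le6\eps\qquad\text{and}\qquad f_u(R)\ge\tanh(e^{-\eps}/5)-2\eps\ge0.19.
\end{equation}

Fix an $H$ for which \eqref{eq:lb} has probability at least $1/3$ over $S$. The blocks are independent, so their failure probabilities sum to at most $\log3$. Some thin block therefore fails with probability at most $3/N$. Let $u$ be a left vertex of this block whose neighborhood $\Gamma$ in $H$ has size at most $d_0$. Then $\E f_u(S)\ge a-7\eps$.

Put $\gamma=200\eps$, and form $S'$ from $S$ by adding each vertex of $\Gamma$ independently with probability $\gamma$. We have $f_u(S\cup\Gamma)=f_u(R)$ by the Markov property. A submodular function $\varphi$ satisfies $\E\varphi(\Gamma')\ge(1-\gamma)\varphi(\emptyset)+\gamma\varphi(\Gamma)$ for such a random subset $\Gamma'$ of $\Gamma$ \cite{FMV}. So (C4) gives
\[
\E f_u(S')\ge(1-\gamma)(a-7\eps)+0.19\gamma\ge a-7\eps+0.08\gamma\ge a+7\eps.
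\]
Since $f_u\le1$, it follows that $\Pr(f_u(S')>a+6\eps)\ge\eps$.

The likelihood ratio of $S'$ with respect to $S$ has second moment $(1+\gamma^2)^{|\Gamma|}$. By the Cauchy--Schwarz inequality,
\[
\eps^2\le\frac3N(1+\gamma^2)^{d_0}\le\frac3N\,n^{8\cdot200^2c}.
\]
For small $c$ this contradicts $N\eps^2\ge n^{1/6}$.

\paragraph{Proof of (b).}
Choose an independent uniform sign $\xi_i$ for each block $i$. Given these signs, choose independent $x_v\in\{-1,1\}$ with mean $3\eps\xi_i$ for the right vertices $v$ of block $i$. Let $h_v=\kappa x_v$ on $R$, and let $h=0$ elsewhere. Let $\sigma^*$ equal $x$ on $R$ and $\xi_i$ on the left side of block $i$.

By Hoeffding's inequality, with probability $1-o(1)$ the average of $\xi_ix_v$ is at least $2\eps$ in every block. On this event, if $\beta$ and then $\kappa$ are large enough, both $\sigma^-$ and $\sigma^+$ equal $\sigma^*$ on the blocks with probability $1-o(1)$. The guarantee therefore implies that $\sigma\sim\mu_{H,\beta,h}$ equals $\sigma^*$ on the blocks with overall probability at least $1/2$.

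Now fix $H$. The probability that $\sigma=\sigma^*$ is at most the probability of the same event conditioned on $\sigma=x$ on $R$. Under this conditioning the left spins are independent, and the law of each depends only on the values of $x$ at its neighbors. In a thin block, some left spin is thus a guess for $\xi_i$ based on at most $d_0$ of the $x_v$.

The two possible laws of these values have Hellinger affinity at least $(1-9\eps^2)^{d_0/2}$. Hence the guess is wrong with probability at least $\frac14(1-9\eps^2)^{d_0}\ge\frac14n^{-80c}$. By independence of the blocks, $\sigma=\sigma^*$ has probability at most $\exp(-Nn^{-80c}/8)$. For small $c$ this is $o(1)$, a contradiction.\qed

\section{Conclusion}

Every ferromagnetic Ising model has a subgraph of nearly linear size that reproduces its low-order moments at all temperatures, up to a small change of temperature. The subgraph can be found without performing any inference. The relevant measure of the importance of an edge comes from percolation, and effective resistance can underestimate it badly.

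Two questions remain. The first is whether the change of temperature can be removed at the points where a moment changes abruptly. The Harris criterion \cite{Harris} suggests, heuristically, that this would require something other than independent sampling. The second is what can be said about models with repulsive edges, to which neither of our monotonicity arguments applies.

\appendix

\section{Proofs of Key Lemmas for Theorem~\ref{thm:moments}}\label{app:moments}

\subsection{Proof of Lemma~\ref{lem:scores}}

Let $\zeta_e$ be the clock of $e$, and let $T'_e\in(0,\infty]$ be the connection time of its endpoints in $G-e$. These two variables are independent, and $T_e=\min\{\zeta_e,T'_e\}$. For every $t\in(0,\infty]$ we have $J_e\,\E\min\{\zeta_e,t\}=1-e^{-J_et}=\Pr(\zeta_e<t)$. Hence
\[
J_e\,\E T_e=\Pr(\zeta_e<T'_e).
\]
The right side is the probability that $e$ belongs to the minimum spanning forest for the clock values. Therefore $\sum_eJ_e\E T_e\le n-1$.

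For one draw of the clocks, $T_e$ is the largest clock value on the forest path between the endpoints of $e$. All these values can be computed in time $O(m\log n)$. Repeat the experiment $O(\log n)$ times, and let $\tau_e$ be the empirical $7/8$-quantile of $T_e$.

The law of $T_e$ has no atoms. So, by Hoeffding's inequality and a union bound, with probability at least $1-n^{-3}$ every edge satisfies $1/16\le\Pr(T_e>\tau_e)\le1/4$. Markov's inequality then gives $\tau_e\le16\,\E T_e$, and \eqref{eq:tau} follows.\qed

\subsection{Proof of Lemma~\ref{lem:step}}

Let $F_0$ and $F_1$ be the expectations of the observable given that $e$ is closed and given that it is open. Neither depends on the rate $x$ of $e$. Opening $e$ multiplies the weight of a configuration by $e^x-1$ if $u$ and $v$ are already connected, and by $(e^x-1)/q$ otherwise. Put $\theta=1-\pi+\pi/q\in(0,1]$ and $a=F_1-F_0$. Then
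\[
F(x)=F_0+a\,\psi(x),\qquad\text{where}\quad\psi(x)=\frac{\theta(e^x-1)}{1+\theta(e^x-1)}
\]
is the probability that $e$ is open.

By (R1), $a\ge0$. We claim that $a\le\pi$. Let $\mathcal C$ be the event that $u$ and $v$ are connected without using $e$. It has probability $1-\pi$ given that $e$ is closed, and probability $(1-\pi)/\theta\ge1-\pi$ given that $e$ is open. Conditioned on $\mathcal C$, the partition has the same law in both cases. So the two laws of the partition are within total variation distance $\pi$, which proves the claim. Since $0\le\psi\le1$, the bound $e^{\lambda\pi}$ follows.

Now assume that $(4+\lambda\pi)b\le\eps$. From $\theta\le1$ we get
\[
\theta(1-e^{-x})\le\psi(x)\le\min\{\theta(e^x-1),\,1-e^{-x}\},
\]
and hence
\begin{equation}\label{eq:psi}
\theta xe^{-x}\le\psi(x)\le\theta xe^{x},\qquad\psi(x)\le x.
\end{equation}
Put $z=\lambda a\psi(b)$ and $y=\lambda a\theta rb\ge0$. By \eqref{eq:psi}, $0\le z\le\lambda\pi b$ and $ye^{-b}\le rz\le ye^{b}$.

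For $s=+1$, use $e^z-1\le ze^z$ to get
\[
\E e^{\lambda(F(X)-F_0)}=1+r(e^z-1)\le\exp\big(ye^{(1+\lambda\pi)b}\big).
\]
Since $e^{\eps}rb\le3b$, \eqref{eq:psi} gives $\lambda(F(e^{\eps}rb)-F_0)\ge ye^{\eps-3b}$. By assumption $\eps-3b\ge(1+\lambda\pi)b$, so the expectation in the lemma is at most $1$.

For $s=-1$, use $1-e^{-z}\ge ze^{-z}$ to get
\[
\E e^{-\lambda(F(X)-F_0)}=1-r(1-e^{-z})\le\exp\big(-ye^{-(1+\lambda\pi)b}\big).
\]
Also $\lambda(F(e^{-\eps}rb)-F_0)\le ye^{-\eps+b}$. Since $\eps-b\ge(1+\lambda\pi)b$, the expectation is again at most $1$.\qed

\subsection{Proof of Lemma~\ref{lem:tests}}

List the edges with $r_e<1$ as $e_1,\dots,e_p$, and reveal their sampled weights in this order. For $s\in\{-1,+1\}$ and $0\le i\le p$, define
\[
J^{s,i}_e=\begin{cases}e^{s\eps}J_e&\text{if }e\in\{e_{i+1},\dots,e_p\},\\ J^H_e&\text{otherwise.}\end{cases}
\]
Then $J^{s,p}=J^H$, $J^{-1,i}\le J^{+1,i}$ and $e^{-\eps}J\le J^{s,0}\le e^{\eps}J$.

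Call an index $i$ \emph{safe} if, for every $e\in E$, the endpoints of $e$ are disconnected with probability at most $1/2$ in percolation with rates $3\tau_eJ^{-1,i}$. This depends only on the first $i$ sampled weights. At $i=0$ these probabilities are at most $1/4$, by \eqref{eq:tau} and $3e^{-\eps}\ge1$. Let $\iota$ be the first index that is not safe, or $p$ if there is none.

\paragraph{One step from a safe index.}
Suppose that $i-1$ is safe. Fix a test, with parameters $q$ and $t$, and a sign $s$. Put $e=e_i$ and $L=t/\tau_e$. The passage from $J^{s,i-1}$ to $J^{s,i}$ is the step of Lemma~\ref{lem:step} with $r=r_e$ and
\[
b=tJ_e/r_e=L/d.
\]
We now bound the corresponding $\pi$.

Consider percolation with rates $3\tau_eJ^{-1,i-1}$. Since $r_e<1$, the edge $e$ has rate at most $3/d$ there. If $e$ is deleted, its endpoints are therefore disconnected with probability at most $\frac12e^{3/d}\le e^{-1/2}$, because $d\ge24$.

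By (R2), the random-cluster model of the test with $e$ deleted dominates percolation on $E\setminus\{e\}$ with rates $(t/Q)J^{-1,i-1}$. This in turn dominates the union of $\lfloor L/(3Q)\rfloor$ independent copies of the percolation just considered. The endpoints are disconnected in the union only if they are disconnected in every copy. Hence
\begin{equation}\label{eq:pi}
\pi\le e^{-\lfloor L/(3Q)\rfloor/2}\le2e^{-L/(6Q)}.
\end{equation}

If $L\le6Q\log(2\lambda m)$, then \eqref{eq:pi} and the bound $2Le^{-L/(6Q)}\le5Q$ give
\[
(4+\lambda\pi)b\le\frac{24Q\log(2\lambda m)+5Q\lambda}{d}\le\eps.
\]
Otherwise \eqref{eq:pi} gives $\lambda\pi\le1/m$. In both cases Lemma~\ref{lem:step} shows that, conditionally on the first $i-1$ sampled weights,
\[
\E\exp\Big(s\lambda\big(\Phi(J^{s,i})-\Phi(J^{s,i-1})\big)\Big)\le e^{1/m}.
\]

\paragraph{The stopped process.}
The event $\iota\ge i$ is determined by the first $i-1$ sampled weights, and it implies that $i-1$ is safe. Multiplying the last bound over at most $m$ steps and applying Markov's inequality gives, for every test and sign,
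\begin{equation}\label{eq:stopped}
\Pr\Big(s\big(\Phi(J^{s,\iota})-\Phi(J^{s,0})\big)>\eta\Big)\le e^{1-\lambda\eta}.
\end{equation}

Apply \eqref{eq:stopped} to the $N$ given tests with both signs. Apply it also, with $s=-1$, to one auxiliary test for each $e\in E$. This test has $q=1$, $t=3\tau_e$ and ghost rates zero, and its observable indicates that the endpoints of $e$ are connected. With probability at least $1-(2N+m)e^{1-\lambda\eta}$, none of these events occurs.

In that case the auxiliary tests show that, at index $\iota$, all the probabilities in the definition of safety are at most $1/4+\eta\le1/2$. So $\iota$ is safe, which forces $\iota=p$. For each of the given tests we conclude, using (R1), that
\[
\Phi(e^{-\eps}J)-\eta\le\Phi(J^{-1,0})-\eta\le\Phi(J^H)\le\Phi(J^{+1,0})+\eta\le\Phi(e^{\eps}J)+\eta.
\]
This proves the lemma.\qed

\section{Proof of the Key Lemma for Theorem~\ref{thm:fields}}\label{app:cuts}

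We prove Lemma~\ref{lem:cuts} using the matrix Bernstein inequality \cite{Tropp}. It states that if $Z_e$ are independent centered symmetric matrices of dimension $n'$ with $\|Z_e\|\le\rho$ and $\|\sum_e\E Z_e^2\|\le w$, then
\[
\Pr\Big(\Big\|\sum_eZ_e\Big\|\ge\eta\Big)\le2n'\exp\Big(-\frac{\eta^2}{2w+2\rho\eta/3}\Big).
\]

For $e=uv$, put $b_e=\mathbf 1_u/\sqrt{D_u}-\mathbf 1_v/\sqrt{D_v}$ and $Z_e=(J^H_e-J_e)b_eb_e^{\top}$. If $r_e=1$, then $Z_e=0$. Otherwise $(J_e/r_e)\|b_e\|^2=1/d$, so $\|Z_e\|\le1/d$ and $\E Z_e^2\preceq J_eb_eb_e^{\top}/d$.

The matrix $\sum_eJ_eb_eb_e^{\top}$ is the normalized Laplacian and has norm at most $2$. So we may take $\rho=1/d$ and $w=2/d$, and $\|\sum_eZ_e\|\le\eta$ holds with the stated probability. Evaluating the quadratic form at the vector with entries $\sqrt{D_v}$ on $T$ and $0$ elsewhere gives \eqref{eq:cut}.

For \eqref{eq:good}, fix $v$ and consider the independent centered variables $(J^H_{uv}-J_{uv})/D_v$ for $u\in Y$. They are bounded by $1/d$, and their variances sum to at most $1/d$. The case $n'=1$ of the inequality and a union bound over $v$ finish the proof.\qed

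\section{Proofs of the Remaining Statements}\label{app:rest}

\subsection{Proof of Corollary~\ref{cor:noshift}}

Let $g(x)=M_G(A,e^x)$, which is nondecreasing with values in $[0,1]$. By \eqref{eq:sandwich},
\[
\Delta(e^x)-\delta\le\max\{g(x+\eps)-g(x),\ g(x)-g(x-\eps)\}\le g(x+\eps)-g(x-\eps).
\]
The integral of the right side over $\mathbb R$ is $2\eps(g(\infty)-g(-\infty))\le2\eps$. This proves (a).

For (b), add a constant $t\in[-h_0,0]$ to all fields. The derivative of $\E\sigma_u$ in $t$ is $\sum_a\Cov(\sigma_u,\sigma_a)$. By (C4) this derivative is nonincreasing in $t$, and its integral over $[-h_0,0]$ is at most $1$. At $t=0$ it is therefore at most $1/h_0$. By (C3), $g'\le e^{\eps}|A|B/h_0$ within distance $\eps$ of $\log\beta$, and (b) follows from the first inequality above.\qed

\subsection{Proof of Proposition~\ref{prop:spectral}}

Let $H$ join each of $n-2$ middle vertices to both $u$ and $v$ by edges of weight $a=n^{-2/3}$. Let $G$ be $H$ together with the edge $uv$ of weight $1$. The effective resistance between $u$ and $v$ in $H$ is $\rho=2/((n-2)a)=O(n^{-1/3})$. Hence $(x_u-x_v)^2\le\rho\,x^{\top}L_Hx$ for all $x$, and $L_H\preceq L_G\preceq(1+\rho)L_H$.

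By (R1) and (R3), $M_G(\{u,v\},\beta)\ge\tanh\beta=1-o(1)$. In $H$, summing out the middle spins leaves a coupling between $u$ and $v$ of strength
\[
\frac{n-2}{2}\log\cosh(2\beta a)\le n\beta^2a^2\le n^{-1/6}.
\]
So $M_H(\{u,v\},\beta)\le n^{-1/6}$.

Sampling by effective resistances keeps an edge with probability equal to its weight times its effective resistance in $G$ times the oversampling factor, capped at $1$. A middle vertex has weighted degree $2a$, so the product of weight and resistance is at least $1/2$ for each of its edges. These edges are kept with their original weights. For the edge $uv$ the product is at most $\rho$, so it is deleted with probability $1-o(1)$.\qed

\end{document}
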